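\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\def\R{\mathbb{R}}
\def\clip{\mathrm{clip}}
\def\df{\mathrm{df}}
\def\RSS{\mathrm{RSS}}

\begin{document}
\title{A covariance-free bound on the polynomial-time phase transition of sparse regression under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recovering $\beta_0\in\R^p$ from $y=X\beta_0+w$, where the $n$ rows of $X$ are independent $N(0,\Sigma/n)$ vectors and $n/p\to\delta<1$. The entries of $\beta_0$ are independent with a known law $(1-\epsilon)\delta_0+\epsilon G$, where $\epsilon\le1/3$ and $G$ has a density of bounded variation with $O(t^{-4})$ tails. Replica calculations predict that nonconvex regularization has a phase transition independent of $\Sigma$, but they supply no algorithm. We prove that $O(np^2)$ arithmetic operations suffice for exact noiseless recovery, with probability arbitrarily close to one, whenever $\delta>\delta_G(\epsilon)$, where $\delta_G(\epsilon)\sim K_G\,\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. The covariance is unknown and arbitrary, provided its eigenvalues stay bounded away from zero and infinity. These bounds enter the very large constant in the running time, but not $\delta_G$. For standard normal $G$ we have $K_G<0.49$, compared with $2$ for LASSO with independent predictors. With small Gaussian noise, the method attains the oracle risk to first order. The main step is a prediction bound $\delta_G(\epsilon)\sigma_w^2$ per coordinate for every fixed matrix with $\|X\|/\sigma_w$ bounded, where $\sigma_w^2$ is the noise variance. The order of this bound in $\epsilon$ is optimal.
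\end{abstract}

\section{Introduction}
In the linear model
\begin{equation}\label{model}
y=X\beta_0+w,\qquad X\in\R^{n\times p},
\end{equation}
a $k$-sparse vector $\beta_0$ is commonly estimated by $L_q$-regularized least squares, which minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_q^q$. When $n/p\to\delta$ and $k/p\to\epsilon$, estimators are compared through their phase transition, the smallest $\delta$ at which they recover $\beta_0$ from noiseless data.

For LASSO with independent Gaussian predictors, the transition is asymptotic to $2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ (Donoho and Tanner, 2009). With correlated predictors it depends on the covariance $\Sigma$ (Huang, 2021; Celentano et al., 2023). Huang, Zeng and Yang (2022), building on Zheng et al.\ (2017), used the replica method to predict a different behavior for $0\le q<1$. According to their analysis, for every $\Sigma$ with bounded condition number the transition is $\delta=\epsilon$, and the leading term of the risk is $\delta\epsilon\sigma_w^2/(\delta-\epsilon)$. The curve $\delta=\epsilon$ is the information-theoretic limit when the nonzero entries have a density (Wu and Verd\'u, 2012).

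This prediction concerns a nonconvex problem that no efficient algorithm is known to solve. Message passing does not remove the difficulty. It turns a good denoiser into a recovery method (Donoho, Johnstone and Montanari, 2013; Berthier et al., 2020), but for general $\Sigma$ denoising is itself a $p$-dimensional sparse regression problem. We therefore ask whether a computable estimator can have a phase transition bound that is insensitive to the covariance.

For worst-case signals the evidence is negative. Under complexity assumptions, sparse approximation and optimal prediction by sparse estimators are hard (Zhang et al., 2014; Foster et al., 2015). The support of a sparse least squares solution found in polynomial time must in general exceed $k$ by almost the restricted condition number (Lin et al., 2026). Preconditioning helps for structured covariances (Kelner et al., 2021). The closest positive result is that of Chandrasekaran et al.\ (2025). For a random support and an arbitrary covariance with sparse condition number $\kappa$, they obtain small prediction error from order $k^4(\log\log\kappa)^2\log p$ samples. They allow arbitrary nonzero values and rapidly growing $\kappa$, but their bound exceeds $p$ when $k$ is proportional to $p$. To our knowledge, no polynomial-time method was known to succeed at any fixed $\epsilon>0$ and $\delta<1$ for all bounded condition numbers.

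We give such a method for signals with i.i.d.\ entries of known law whose nonzero part has a regular density. Our results are as follows.
\begin{enumerate}
\item For every matrix with $\|X\|/\sigma_w$ bounded, prediction risk $\delta_G(\epsilon)\sigma_w^2$ per coordinate is attainable in $O(np^2)$ operations. Here $\delta_G(\epsilon)\sim K_G\epsilon\log(1/\epsilon)$ depends only on the signal law, and its order is optimal.
\item For Gaussian designs with eigenvalues bounded away from zero and infinity, exact recovery is possible in $O(np^2)$ operations when $\delta_G(\epsilon)<\delta<1$. In the same region, the first-order risk predicted by the replica method is attained.
\item If the predictors are multiplied by known, independent, log-uniform scales, the bound approaches $\delta=\epsilon$ as the range of the scales grows, whatever the correlations.
\end{enumerate}
The eigenvalue bounds affect the constant in the running time, but not the required value of $\delta$.

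Section 2 gives the assumptions and the prediction bound. Section 3 passes from prediction to recovery, and Section 4 treats Gaussian designs. Section 5 evaluates the constants and Section 6 discusses limitations. The proofs are in the Appendix.

\section{Prediction risk for an arbitrary design}
We impose the following conditions throughout.
\begin{enumerate}
\item The entries of $\beta_0$ are i.i.d.\ with law $p_{\beta_0}=(1-\epsilon)\delta_0+\epsilon G$, where $0<\epsilon\le1/3$. The signal, the design and the noise are independent.
\item $G$ has a density $f$ of bounded variation, and $f(t)\le M/(1+t^4)$ for some $M$.
\item The estimator may use $\epsilon$, $G$, the noise level and the constants in each statement. It is not given $\Sigma$. Each real arithmetic operation, comparison, or draw from a fixed distribution not depending on $n$, $p$ or $X$ has unit cost.
\end{enumerate}
We write $\|\cdot\|$ for the Euclidean and operator norms, $S$ for the support of $\beta_0$, and $U$ for a variable with law $G$. Define
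\begin{equation}\label{deltaG}
\begin{split}
K_G&=\sup_{t>0}tf(t)+\sup_{t>0}tf(-t),\\
\delta_G(\epsilon)&=K_G\,\epsilon\log(1/\epsilon)+C_G\,\epsilon\sqrt{\log(1/\epsilon)}.
\end{split}
\end{equation}
The constant $C_G\ge1$ depends only on $G$ and is fixed in Section 7.1.

\begin{proposition}\label{pred}
For every $b$ there are a constant $C=C(b,\epsilon,G)$ and a randomized estimator $\hat\beta$, computed in $Cnp^2$ operations, with the following property. For all $n,p$ and every matrix $X$ with $\|X\|\le b\sigma_w$, if $w\sim N(0,\sigma_w^2I_n)$ and $\sigma_w>0$, then
\[
\frac1pE\|X(\hat\beta-\beta_0)\|^2\le\delta_G(\epsilon)\,\sigma_w^2 .
\]
For each value of its internal randomness, $\hat\beta$ is a $(C/\sigma_w)$-Lipschitz function of $y$.
\end{proposition}

No lower eigenvalue condition appears, and the risk bound does not involve $b$. The next result shows that its order cannot be improved, even with unlimited computation.

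\begin{proposition}\label{lower}
Fix $t>0$, and let $X=I_p$ and $\sigma_w^2=t^2/\{2\log(1/\epsilon)\}$. As $\epsilon\to0$, every estimator satisfies
\[
\frac1pE\|\hat\beta-\beta_0\|^2\ge\Big\{\frac2{t^2}E[U^2;|U|<t]-o(1)\Big\}\,\epsilon\log(1/\epsilon)\,\sigma_w^2 .
\]
\end{proposition}

The estimator of Proposition \ref{pred} rests on three observations.

First, a small gradient step on the squared residual lowers the estimation error as long as the prediction risk exceeds $\sigma_w^2$ times the degrees of freedom, in the sense of Stein (1981). It is therefore enough to keep the degrees of freedom small without increasing the estimation error.

Second, this is possible if each coefficient has its own known random scale. We record how the current estimate of coordinate $i$ responds when the data are moved along column $i$, and replace it by the posterior mean given this record. Its degrees of freedom then equal the derivative of a one-dimensional entropy with respect to the log-scale. Averaging over the scale bounds them, whatever the interference from the other coordinates.

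Third, such scales can be manufactured. We add $X\xi$ to $y$, where $\xi$ is a sparse random vector that we generate ourselves, chosen so that $\beta_0+\xi$ has exactly the required form.

The entropy derivative is of the type found by Guo et al.\ (2005) and Palomar and Verd\'u (2006). Averaging it is the idea behind the area theorem of M\'easson et al.\ (2009). Alternating improvement with recalibration under a squared-error potential is familiar from multicalibration (H\'ebert-Johnson et al., 2018).

\section{From prediction to recovery}
Proposition \ref{pred} provides a test for the support. Suppose we add a small amount of noise to $y$ and try to remove it. Noise along an active column cannot be removed, since it looks like a small change in a continuous coefficient. Yet all but $\delta_G(\epsilon)p$ dimensions of the noise can be removed. In any larger set of columns, some inactive ones must therefore reveal themselves. Repeating this test gives the following result.

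\begin{proposition}\label{rec}
Fix $\delta_1\in(\delta_G(\epsilon),1]$, $\kappa\ge1$ and $\eta>0$. There are constants $C,p_0,\sigma_0>0$ and a randomized estimator, computed in $Cnp^2$ operations, with the following property. Suppose that $p\ge p_0$, that $E\|w\|^2\le\sigma_0^2p$, and that the fixed matrix $X$ satisfies
\begin{equation}\label{RE}
\|X\|\le1,\qquad \|Xu\|^2\ge\|u\|^2/\kappa\quad\text{whenever }\|u\|_0\le\delta_1p .
\end{equation}
Then $\|\hat\beta-\beta_0\|\le3\sqrt\kappa\,\|w\|$ with probability at least $1-\eta$. In particular, recovery is exact when $w=0$.
\end{proposition}

Restricted isometry arguments need $\kappa$ below an absolute constant, and standard analyses of greedy methods need $\delta_1$ of order at least $\kappa\epsilon$. Here $\kappa$ is any constant, and $\delta_1$ does not depend on it.

\section{Asymptotic performance for Gaussian designs}
In this section $n/p\to\delta\in(0,1)$, and the rows of $X$ are independent $N(0,\Sigma/n)$ vectors. We call a sequence $\Sigma=\Sigma(p)$ \emph{bounded} if its eigenvalues lie in $[1/\kappa_0,\kappa_0]$ for a fixed $\kappa_0$. Constants in $O(np^2)$ may depend on $\kappa_0$ and the other fixed parameters.

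\subsection{Noiseless settings}
\begin{proposition}\label{gauss}
Let $w=0$ and $\eta>0$. In each of the following cases there is an estimator, computed in $O(np^2)$ operations, such that $\liminf_pP(\hat\beta=\beta_0)\ge1-\eta$.
\begin{enumerate}
\item[(i)] $\Sigma$ is bounded and $\delta>\delta_G(\epsilon)$.
\item[(ii)] $\Sigma=D\Sigma_0D$ and $\delta>\epsilon+C_G'/A$. Here $\Sigma_0$ is deterministic and bounded, $A\ge1$ is fixed, and $D=\mathrm{diag}(e^{s_i})$ is known to the estimator, with $s_i$ i.i.d.\ uniform on $[0,A]$. The constant $C'_G$ depends only on $G$.
\end{enumerate}
\end{proposition}

Part (i) is the covariance-free bound. Part (ii) approaches the curve $\delta=\epsilon$ as $A$ grows. Spatial coupling (Donoho, Javanmard and Montanari, 2013) and power allocation (Joseph and Barron, 2014) also approach information-theoretic limits, but they use matrices with independent entries. Here the correlations are arbitrary and unknown.

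For $0<q\le1$, $L_q$ minimization does not share property (i), even when it is solved globally. This can be seen in the block model of Huang, Zeng and Yang (2022), through the two-column cancellation also exploited by Zhang et al.\ (2017).

\begin{proposition}\label{fail}
Let $G=N(0,1)$, $0<q\le1$, $\delta<1/2$ and $w=0$. For each $\epsilon$ there is $\rho<1$ with the following property. If $\Sigma$ is block diagonal with blocks $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, then with probability tending to one $\beta_0$ does not minimize $\|\beta\|_q^q$ subject to $X\beta=y$.
\end{proposition}

Thus, for $0<q<1$, stability of the zero fixed point of the replica equations does not imply recovery by the global minimizer.

\subsection{Noisy settings}
\begin{proposition}\label{noisy}
Let $\Sigma$ be bounded, $\delta>\delta_G(\epsilon)$, $\eta>0$ and $w\sim N(0,\sigma_w^2I_n)$. For every sufficiently small fixed $\sigma_w>0$ there is an estimator, computed in $O(np^2)$ operations, such that
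\[
\liminf_pP\Big(\Big|\frac1p\|\hat\beta-\beta_0\|_\Sigma^2-\frac{\delta\epsilon}{\delta-\epsilon}\sigma_w^2\Big|\le\eta\sigma_w^2\Big)\ge1-\eta,
\]
where $\|u\|_\Sigma^2=u^T\Sigma u$.
\end{proposition}

This is the first-order term predicted for $0\le q<1$. It is also the risk of least squares on the true support.

\section{Numerical values of the constants}
Take $G=N(0,1)$. Then $K_G=\sqrt{2/(\pi e)}\approx0.484$. As $\epsilon\to0$, Proposition \ref{gauss}(i) therefore needs less than a quarter of the observations that LASSO needs for $\Sigma=I_p$, and it holds for every bounded $\Sigma$.

With $t=1.4$, the constant in Proposition \ref{lower} is approximately $0.428$. So, in the worst case over designs and noise levels, the leading constant of Proposition \ref{pred} is within $14\%$ of the best possible.

\section{Discussion}
For the signals considered here, no bounded correlation structure forces the polynomial-time sample size above the order $k\log(p/k)$.

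The results have several limitations. The constant in the running time comes from a recursion and grows extremely fast with the condition number, so the estimator is not practical, and polynomially growing condition numbers are not covered. The signal law must be known. A density is used both to manufacture scales and to test the support, so laws such as $\pm1$ are excluded. Finally, $\delta_G$ is an upper bound on the threshold. We do not determine the exact threshold for a given $\Sigma$.

\section{Appendix}
Below, $\varphi$ is the standard normal density, $h$ is differential entropy, $h_2$ is binary entropy, and $\clip_H$ is the projection onto $[-H,H]$. We use the inequality
\begin{equation}\label{clip}
(x-\clip_Ha)^2\le(x-a)^2+x^2\,1\{|x|>H\}.
\end{equation}

\subsection{Proof of Proposition \ref{pred}}
We first work in a \emph{scale model}. Fix $A\ge1$. Let $v$ equal zero with probability $1-\bar\epsilon$, and otherwise be distributed as a variable $V$ with finite variance and bounded density $f_V$. Let $s$ be uniform on $[0,A]$ and independent of $v$, and put $x=e^sv$. With $V'$ an independent copy of $V$, define
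\[
d=\frac{h_2(\bar\epsilon)+\bar\epsilon I_A}{A},\qquad I_A=h(e^AV+V')-h(V').
\]
The Gaussian maximum entropy bound gives
\begin{equation}\label{IA}
0\le I_A\le A+\tfrac12\log(4\pi e\,EV^2)+\log\|f_V\|_\infty .
\end{equation}

\begin{lemma}\label{scalar}
Let $s$, $v$, $Z\sim N(0,1)$ and the pair $(N,Q)$ be independent. Suppose that $EN^2<\infty$ and that $Q$ takes finitely many values. For $\alpha>0$, put $\zeta=\alpha x+N+Z$ and $\psi=E[x\mid\zeta,s,Q]$. Then $\alpha E[Z\psi]\le d$.
\end{lemma}
\begin{proof}
Condition on $Q$. Let $p_s(t)=E\varphi(t-\alpha e^sv-N)$ be the density of $\zeta$ given $s$, and let $\psi_s(t)$ be the posterior mean. Direct differentiation gives
\[
\partial_sp_s=-\alpha(\psi_sp_s)',\qquad E[Z\mid\zeta=t,s]=-p_s'(t)/p_s(t).
\]
Consequently
\begin{equation}\label{deriv}
\frac{d}{ds}h(p_s)=-\alpha\int\psi_sp_s'=\alpha E[Z\psi\mid s].
\end{equation}
To justify (\ref{deriv}) in integrated form, differentiate $-\int p_s\log(p_s+a)$ for $a>0$ and integrate by parts. The result is $-\alpha\int\psi_sp_s'\chi_a(p_s)$, where
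\[
\chi_a(u)=\frac u{u+a}+\frac{ua}{(u+a)^2}\in[0,2].
\]
As $a\downarrow0$, $\chi_a\to1$ on $(0,\infty)$. Also $\int|\psi_sp_s'|\le e^A(Ev^2)^{1/2}$. Monotone and dominated convergence now apply.

Put $N'=N+Z$. Averaging (\ref{deriv}) over $s$ gives
\[
\alpha E[Z\psi]=\{h(\alpha e^Av+N')-h(\alpha v+N')\}/A.
\]
Conditioning on whether $v=0$, we have
\begin{align*}
h(\alpha e^Av+N')&\le h_2(\bar\epsilon)+(1-\bar\epsilon)h(N')+\bar\epsilon\,h(\alpha e^AV+N'),\\
h(\alpha v+N')&\ge(1-\bar\epsilon)h(N')+\bar\epsilon\,h(\alpha V'+N').
\end{align*}
Adding an independent variable increases entropy. Hence, by data processing,
\[
h(\alpha e^AV+N')-h(\alpha V'+N')\le I(V;\alpha e^AV+\alpha V'+N')\le I(V;e^AV+V')=I_A .
\]
Combining these displays proves the lemma.
\end{proof}

Now let $(s_i,v_i,x_i)$, $i\le p$, be independent copies of $(s,v,x)$. From here on, $s$ and $x$ denote the corresponding vectors. We observe $s$ and
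\[
\tilde y=Bx+z,\qquad z\sim N(0,I_n),\qquad\|B\|\le b.
\]
Put $\bar y=\tilde y-E\tilde y$. Its covariance has norm at most $C_0=1+b^2Ex_1^2$. Call a map $\theta(\bar y,s)\in\R^p$ \emph{$L$-admissible} if it is $L$-Lipschitz and can be evaluated in $Lnp$ operations. Define
\[
\mathcal E(\theta)=\tfrac1pE\|x-\theta\|^2,\qquad
\mathcal R(\theta)=\tfrac1pE\|B(x-\theta)\|^2,\qquad
\df(\theta)=\tfrac1pE\langle z,B\theta\rangle .
\]
When $\theta$ is constructed at random, independently of the data, these expectations include that randomness.

\begin{lemma}\label{calib}
For all $L,\eta>0$ there is $L'$, depending only on $L,\eta,b,A$ and the law of $v$, with the following property. From any $L$-admissible $g$ one can construct, in $L'np^2$ operations, a random $L'$-admissible $\theta$ such that
\[
\mathcal E(\theta)\le\mathcal E(g)+\eta,\qquad\df(\theta)\le d+\eta .
\]
\end{lemma}
\begin{proof}
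We choose parameters in the order $H,c,H',\Delta,J,N_0$, with $c$ and $\Delta$ small and the others large. We take $A,H,H'$ to be multiples of $\Delta$. All estimates are uniform in $n$, $p$, $B$ and $g$.

\emph{Construction.} Let $\bar g_i=\clip_Hg_i$. Let $I$ index the columns with $\|B_i\|\ge c$. For $i\notin I$, put $\theta_i=\bar g_i$. These coordinates contribute at most $cH$ to $\df(\theta)$.

For $i\in I$, put $e_i=B_i/\|B_i\|$ and $\zeta_i=\langle e_i,\bar y\rangle$. The matrix with columns $e_i$ has norm at most $b/c$, and $E\zeta_i^2\le C_0$. Assign the elements of $I$ independently and uniformly to $J$ classes. For a set $K\subset I$, let $\Pi_K$ project onto the span of $\{e_j:j\in K\}$, and define the modified input
\[
D_K(t,u)=\Big(\bar y-\Pi_K\bar y+t\sum_{j\in K}e_j,\ s^{K,u}\Big).
\]
Here $s^{K,u}$ is $s$ with its entries in $K$ replaced by $u$. For $i$ in class $K$, form the table
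\[
T_i(t,u)=\bar g_i(D_K(t,u)),\qquad(t,u)\in\Delta\mathbb Z^2\cap([-H',H']\times[0,A]).
\]
Let $F_i=(T_i,\clip_{H'}\zeta_i,s_i)$. Round each entry of $F_i$, independently and without bias, to an adjacent point of $\Delta\mathbb Z$. Call the result $W_i=(Q_i,t_i,u_i)$. It takes values in a set whose size $N_1$ does not depend on $p$.

Simulate $N_0$ independent data sets from the scale model, keeping the same classes. Let $\hat m_i(k)$ be the average of $\clip_Hx_i$ over those with $W_i=k$, and zero if there are none. Set
\[
\theta_i=\sum_kP(W_i=k\mid F_i)\,\hat m_i(k).
\]
The weights are products of tent functions, and $|\hat m_i|\le H$. So $\theta_i$ is uniformly Lipschitz in $F_i$. All the tables together require a bounded number of evaluations of $g$. Hence $(\bar y,s)\mapsto(F_i)_{i\in I}$ is Lipschitz with a constant independent of $n$ and $p$. Orthonormal bases for the projections are computed once, in $O(np^2)$ operations. This proves admissibility and the cost bound.

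\emph{Step 1: an ideal estimator has small degrees of freedom.} Fix the classes. Since $i$ belongs to its own class, $T_i$ is a function of $(x_j,s_j)_{j\ne i}$ and $z-\langle e_i,z\rangle e_i$. Moreover
\[
\zeta_i=\|B_i\|x_i+N_i+\langle e_i,z\rangle,
\]
where the interference $N_i$ is a function of $(x_j)_{j\ne i}$. Thus $(N_i,Q_i)$ is independent of $(s_i,v_i,\langle e_i,z\rangle)$. By Lemma \ref{scalar}, $\psi_i=E[x_i\mid Q_i,\zeta_i,s_i]$ satisfies
\begin{equation}\label{ideal}
E[\langle B_i,z\rangle\psi_i]\le d.
\end{equation}

\emph{Step 2: rounding changes it little.} Keep the classes fixed, and let $m_i=E[x_i\mid W_i]$. Since $m_i=E[\psi_i\mid W_i]$,
\[
E(m_i-\psi_i)^2=E(x_i-m_i)^2-E(x_i-\psi_i)^2 .
\]
We bound this difference by exhibiting a good randomized estimator based on $W_i$.

Ignore the clipping of $\zeta_i$ for the moment. Draw $(\zeta',s')\in\R\times[0,A]$ with density proportional to the product of the tent functions centered at $t_i$ and $u_i$. The resulting Markov kernel from $(\zeta_i,s_i)$ to $(\zeta',s')$ is symmetric, has density $O(\Delta^{-2})$, and moves each coordinate by at most $2\Delta$.

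Given $(v_i,N_i,Q_i)$, the pair $(\zeta_i,s_i)$ has density $A^{-1}\varphi(t-\|B_i\|e^uv_i-N_i)$ at $(t,u)$. The gradient of this density has $L^1$ norm at most $1+be^A|v_i|$. So the kernel changes this conditional law by at most $C\Delta(1+|v_i|)$ in total variation.

Consider the estimator $\clip_H\psi_i(Q_i,\zeta',s')$. Its squared error is bounded by $(e^A|v_i|+H)^2$, and $|e^{s'}v_i-x_i|\le2\Delta e^A|v_i|$. By dominated convergence, its risk differs from that of $\clip_H\psi_i$ by a quantity $o_\Delta(1)$ that vanishes as $\Delta\to0$. Restoring the clipping of $\zeta_i$ matters only when $|\zeta_i|>H'$. With (\ref{clip}), we obtain
\begin{equation}\label{round}
E(m_i-\psi_i)^2\le E[x_i^2;|x_i|>H]+E[(|x_i|+H)^2;|\zeta_i|>H']+o_\Delta(1).
\end{equation}
Since $P(|\zeta_i|>H')\le C_0/H'^2$, the right side is arbitrarily small when $H$, $H'$ and $\Delta$ are chosen in this order.

\emph{Step 3: the table retains the old estimate.} We claim that, averaging also over the classes,
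\begin{equation}\label{lookup}
\frac1p\sum_{i\in I}E\{Q_i(t_i,u_i)-\bar g_i(\bar y,s)\}^2\le C(1+L^2)\Delta^2+\frac{4H^2C_0}{H'^2}+O(1/J).
\end{equation}
The constants in $O(1/J)$ may depend on the parameters chosen before $J$.

Let $K$ be the class of $i$, and put $K'=K\setminus\{i\}$. For a fixed grid point $(t,u)$,
\begin{align*}
|T_i(t,u)-\bar g_i(\bar y,s)|\le{}&L(|t-\zeta_i|+|u-s_i|)+L\|(\Pi_K-\Pi_{K'}-e_ie_i^T)\bar y\|\\
&+|\bar g_i(D_{K'}(t,u))-\bar g_i(\bar y,s)| .
\end{align*}
Let $K^*$ contain each element of $I$ independently with probability $1/J$. For every $i$, the law of $K'$ is within $1/J$ of that of $K^*$ in total variation.

The squared Frobenius norm of $\Pi_K-\Pi_{K'}-e_ie_i^T$ is at most $2\|\Pi_{K'}e_i\|^2$. Also $\sum_i\|\Pi_{K^*}e_i\|^2\le(b/c)^2|K^*|$. Since $\bar y$ is centered with covariance bounded by $C_0$, the second term has mean square $O(1/J)$ on average over $i$.

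For the third term, the Lipschitz property of the vector $g$ gives
\[
\sum_iE\{\bar g_i(D_{K^*}(t,u))-\bar g_i(\bar y,s)\}^2\le L^2\{2C_0+2H'^2(b/c)^2+A^2\}\,p/J.
\]
As $\bar g_i$ is bounded, this term also has average mean square $O(1/J)$.

There are finitely many grid points, so both bounds remain valid at the random point $(t_i,u_i)$. At that point, the first term is at most $2L\Delta$ unless $|\zeta_i|>H'$. Rounding the table adds at most $\Delta$. This proves (\ref{lookup}).

\emph{Step 4: conclusion.} If a cell has probability $\pi>0$, the number $n_k$ of simulated data sets in it satisfies $E[1\{n_k>0\}/n_k]\le2/(N_0\pi)$ and $P(n_k=0)\le1/(N_0\pi)$. Therefore
\begin{equation}\label{sample}
E\{\hat m_i(W_i)-m_i\}^2\le6H^2N_1/N_0+2E[x_i^2;|x_i|>H].
\end{equation}
Now $E[\langle B_i,z\rangle\theta_i]=E[\langle B_i,z\rangle\hat m_i(W_i)]$. Equations (\ref{ideal}), (\ref{round}) and (\ref{sample}), with the Cauchy--Schwarz inequality, give $\df(\theta)\le d+\eta$.

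By Jensen's inequality, $\theta_i$ has no larger mean squared error than $\hat m_i(W_i)$. The posterior mean $m_i$ has no larger mean squared error than $Q_i(t_i,u_i)$, which is a function of $W_i$. Equations (\ref{sample}), (\ref{lookup}) and (\ref{clip}) now give $\mathcal E(\theta)\le\mathcal E(g)+\eta$.
\end{proof}

\begin{lemma}\label{iter}
For every $\eta>0$ there is $L$, depending only on $\eta,b,A$ and the law of $v$, such that $Lnp^2$ operations suffice to construct a random $L$-admissible $\theta$ with $\mathcal R(\theta)\le d+\eta$.
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$ and start from $\theta^0=0$. Put $g^r=\theta^r+\gamma B^T(\tilde y-B\theta^r)$, and obtain $\theta^{r+1}$ from $g^r$ by Lemma \ref{calib} with tolerance $\gamma^2$. Since $\tilde y-B\theta^r=B(x-\theta^r)+z$, expanding the square gives
\[
\mathcal E(g^r)\le\mathcal E(\theta^r)-2\gamma\{\mathcal R(\theta^r)-\df(\theta^r)\}+2\gamma^2b^2\{\mathcal R(\theta^r)+1\}.
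\]
It follows that
\[
2\gamma(1-\gamma b^2)\mathcal R(\theta^r)\le\mathcal E(\theta^r)-\mathcal E(\theta^{r+1})+2\gamma(d+\gamma^2)+(2b^2+1)\gamma^2 .
\]
Sum this over the first $\lceil\gamma^{-2}\rceil$ iterates, and let $\theta$ be their average. By convexity, $\mathcal R(\theta)\le d+O(\gamma)$.
\end{proof}

It remains to reduce our model to the scale model. We use the known fact that a law with an atom of mass above $1/2$ has a signed L\'evy measure (see Lindner et al., 2018).

\begin{lemma}\label{decoy}
Put $\ell=\log(1/\epsilon)$ and $A=\sqrt\ell$. There are a variable $v$ as in the scale model and a pair $(s,\xi)$, independent of $\beta\sim p_{\beta_0}$, such that $(s,\beta+\xi)$ has the law of $(s,e^sv)$. Moreover, $d\le K_G\epsilon\ell+C\epsilon\sqrt\ell$, where $C$ depends only on $G$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $G$. Let $a=\epsilon/(1-\epsilon)\le1/2$. The characteristic function of $\beta$ is
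\[
\frac{1+a\hat f(\omega)}{1+a}=\exp\int(e^{i\omega t}-1)\nu_0(t)\,dt,\qquad
\nu_0=\sum_{j\ge1}\frac{(-1)^{j+1}a^j}{j}f^{*j}.
\]
If $j$ numbers sum to $t$, one of them has size at least $|t|/j$. Hence $f^{*j}(t)\le j^5M/(1+t^4)$, and
\[
\nu_0(t)\le\nu_1(t):=\epsilon f(t)+\frac{C\epsilon^2}{1+t^4}.
\]
Define $\nu(t)=\sup_{0\le r\le A}e^r\nu_1(e^rt)$. We check below that $\nu$ is integrable. Let $v$ be compound Poisson with L\'evy density $\nu$. Given $s$, let $\xi$ be compound Poisson with L\'evy density $e^{-s}\nu(e^{-s}t)-\nu_0(t)$, which is nonnegative by construction. Multiplying characteristic functions shows that, given $s$, $\beta+\xi$ has the law of $e^sv$.

To bound $\Lambda=\int\nu$, put $k_\pm(u)=e^u\nu_1(\pm e^u)$. Then
\[
\Lambda=\sum_\pm\int\sup_{0\le r\le A}k_\pm(u+r)\,du .
\]
Both $k_+$ and $k_-$ lie below the unimodal function $C\epsilon e^u/(1+e^{4u})$; call its mode $u_0$. For $u\notin[u_0-A,u_0]$, this envelope bounds the integral by $C\epsilon$. On the remaining interval we use $\sup k_++\sup k_-\le K_G\epsilon+C\epsilon^2$. Since $\epsilon A\le1$,
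\[
\epsilon\le\Lambda\le\epsilon(K_GA+C).
\]
In addition, $\nu(t)/\Lambda\le Ce^A/(1+t^4)$, and $\Lambda$ is bounded. So the law $V$ of $v$ given $v\ne0$ satisfies $\|f_V\|_\infty+EV^2\le Ce^A$. By (\ref{IA}), $I_A\le CA$.

Finally, $\bar\epsilon=1-e^{-\Lambda}$ lies in $[\epsilon/2,\Lambda]$, so $h_2(\bar\epsilon)\le\Lambda(\ell+2)$. Thus $d\le\epsilon(K_G+C/A)(\ell+CA)$, which gives the claim.
\end{proof}

To prove Proposition \ref{pred}, draw independent pairs $(s_i,\xi_i)$ as in Lemma \ref{decoy}. Then $\tilde y=(y+X\xi)/\sigma_w$ follows the scale model with $B=X/\sigma_w$ and $x=\beta_0+\xi$. Take $\theta$ from Lemma \ref{iter} with $\eta=\epsilon$, and return $\hat\beta=\theta-\xi$. Since $\hat\beta-\beta_0=\theta-x$, the proposition holds with $C_G=C+1$. \hfill$\square$

\subsection{Proof of Proposition \ref{lower}}
It suffices to consider the posterior mean of one coordinate. Let $\varphi_{\sigma_w}$ be the noise density, and fix $t'<t$. Since $|u|f(u)\le K_G$, on the event $|y_1|\le t'$ we have
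\[
|E[\beta_{0,1}\mid y_1]|\le\frac{\epsilon K_G}{(1-\epsilon)\varphi_{\sigma_w}(t')}=O(\epsilon^{1-t'^2/t^2})\to0 .
\]
Because $\sigma_w\to0$, the Bayes risk is at least $\epsilon\{E[U^2;|U|<t']-o(1)\}$. Let $t'\uparrow t$ and use $t^2=2\sigma_w^2\log(1/\epsilon)$. \hfill$\square$

\subsection{Proof of Proposition \ref{rec}}
From now on, $\Pi_T$ projects onto the span of the columns $X_i$ with $i\in T$. Fix $\delta_G(\epsilon)<\delta_3<\delta_2<\delta_1$, and put $m=\lceil\delta_2p\rceil$.

\begin{lemma}\label{screen}
Fix $\eta,\eta'>0$ and assume (\ref{RE}). If $p$ is large and $\sigma_0$ is small, then $O(np^2)$ operations produce a set $\hat S$ such that, with probability at least $1-2\eta$,
\[
|\hat S|\le\delta_2p\qquad\text{and}\qquad|S\setminus\hat S|\le\eta'p.
\]
\end{lemma}
\begin{proof}
We choose a large $H$, then a small $\gamma\le1/2$, and finally $\sigma_0$ and $p_0$. Put $R=\lceil\gamma^{-3/2}\rceil$ and $\tau_r=\gamma^r$.

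Each coordinate starts with score zero and is eliminated once its score reaches one. In round $r=1,\dots,R$, stop if fewer than $m$ coordinates remain. Otherwise, let $T$ consist of the first $m$ remaining coordinates. Draw independent $z_r,z_r'\sim N(0,I_n)$, and put $Y_r=y+\tau_rz_r$ and $Y_r'=y+\tau_rz_r'$. Apply Proposition \ref{pred} to $Y_r$ with noise level $\tau_r$ and fresh internal randomness, obtaining $\hat\beta_r$. Put
\[
\hat z_r=(Y_r-X\hat\beta_r)/\tau_r,\qquad u=(X_T^TX_T)^{-1}X_T^T\hat z_r .
\]
For $i\in T$, add $\gamma Z_{i,r}$ to the score of $i$, where
\[
Z_{i,r}=\langle X_i,z_r-z_r'\rangle\,\clip_H(u_i).
\]
In all other cases set $Z_{i,r}=0$. The output $\hat S$ is the set of remaining coordinates.

\emph{The procedure stops.} Let $\mathcal A_r$ be the event that round $r$ is carried out, and suppose that $P(\mathcal A_r)\ge\eta$. We first show that
\begin{equation}\label{cond}
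E[\|\hat z_r-z_r\|^2\mid\mathcal A_r]\le\delta_3p .
\end{equation}
Let $\Gamma(\beta_0,w)^2=E[\|\hat z_r-z_r\|^2\mid\beta_0,w]$. By Proposition \ref{pred}, $E\Gamma(\beta_0,0)^2\le\delta_G(\epsilon)p$, and $\Gamma$ is Lipschitz with a constant independent of $p$.

The law of $\beta_0$ given $\mathcal A_r$ has density at most $1/\eta$ with respect to the product prior. By the transportation inequality of Marton (1986), the two laws can be coupled so that the expected number of differing coordinates is at most $\{(p/2)\log(1/\eta)\}^{1/2}$. Truncating large entries shows that the expected squared distance in this coupling is $o(p)$. Also $E[\|w\|^2\mid\mathcal A_r]\le\sigma_0^2p/\eta$. Hence (\ref{cond}) holds for small $\sigma_0$ and large $p$.

Given $\mathcal A_r$, the vector $z_r$ is standard normal and independent of $T$. Since $\sum_{i\in T}\langle X_i,z_r\rangle u_i=\langle z_r,\Pi_T\hat z_r\rangle$, the conditional mean of this sum is at least
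\[
m-\sqrt{m\delta_3p}\ge2c_1p,\qquad c_1=(\delta_2-\sqrt{\delta_2\delta_3})/2>0.
\]
By (\ref{RE}) and (\ref{cond}), $E[\|u\|^2\mid\mathcal A_r]\le4\kappa p$. Two applications of the Cauchy--Schwarz inequality show that clipping changes the conditional mean by at most $(4\kappa p)^{1/2}(12\kappa p^2/H^2)^{1/4}$. This is below $c_1p$ for large $H$. The terms involving $z_r'$ have mean zero. Therefore $E\sum_iZ_{i,r}\ge c_1\eta p$.

If $P(\mathcal A_R)\ge\eta$, this bound holds in every round, and the expected sum of the final scores is at least $\gamma Rc_1\eta p$. On the other hand, each final score is at most $1+\gamma\max_r|Z_{i,r}|$, whose mean is at most $1+\gamma H\sqrt{2R}$. These bounds are incompatible for small $\gamma$. Hence $|\hat S|<m$ with probability at least $1-\eta$.

\emph{Active coordinates survive.} Condition on $i\in S$, the other coefficients, $w$, and the internal randomness of all the estimators. Let $\mathcal G_r$ be generated by $(Y_l,Y_l')_{l\le r}$. The scores after round $r$ are $\mathcal G_r$-measurable, because $z_l-z_l'=(Y_l-Y_l')/\tau_l$.

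Let $F$ be a function of $Y_r$ and $(Y_l,Y'_l)_{l<r}$ with $|F|\le H$. Put $\Theta(t)=E[F\mid\beta_{0,i}=t]$. Differentiating the Gaussian densities gives
\[
\Theta'(t)=E\Big[F\Big\{\frac{\langle X_i,z_r\rangle}{\tau_r}+\sum_{l<r}\frac{\langle X_i,z_l+z_l'\rangle}{\tau_l}\Big\}\ \Big|\ \beta_{0,i}=t\Big].
\]
Integration by parts gives $|\int f\Theta'|\le H\,\mathrm{TV}(f)$, where $\mathrm{TV}(f)$ is the total variation of $f$. Thus
\[
|E[F\langle X_i,z_r\rangle]|\le H\tau_r\Big\{\mathrm{TV}(f)+2\sum_{l<r}\tau_l^{-1}\Big\}\le H\gamma\{\mathrm{TV}(f)+4\}.
\]
Take $F$ to be $1_{\mathcal A_r}1\{i\in T\}\clip_H(u_i)$ times the sign of $E[Z_{i,r}\mid\mathcal G_{r-1}]$. This bounds $E|E[Z_{i,r}\mid\mathcal G_{r-1}]|$ by the same quantity.

Split the score of $i$ into its martingale and predictable parts. Since $EZ_{i,r}^2\le2H^2$, the inequalities of Doob and Markov give
\[
P(i\notin\hat S\mid i\in S)\le8\gamma^2H^2R+2\gamma^2HR\{\mathrm{TV}(f)+4\}=O(\sqrt\gamma).
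\]
For small $\gamma$ this is at most $\eta\eta'$. Markov's inequality completes the proof.
\end{proof}

We finish by forward selection, using a standard progress estimate (see Das and Kempe, 2011). Put $\RSS(T)=\|(I-\Pi_T)y\|^2$ and $\mathcal D(T)=\RSS(T)-\RSS(S)$. A \emph{forward step} adds to $T$ an unused column maximizing $|\langle X_j,r\rangle|$, where $r=(I-\Pi_T)y$. If $|T\cup S|\le\delta_1p$, then
\[
\mathcal D(T)\le\|\Pi_{T\cup S}r\|^2\le\kappa|S\setminus T|\max_j\langle X_j,r\rangle^2 .
\]
Since $\|X_j\|\le1$, whenever $\mathcal D(T)>0$ a forward step multiplies $\mathcal D$ by at most
\begin{equation}\label{step}
1-\frac1{\kappa|S\setminus T|}.
\end{equation}

Starting from $\hat S$, take $m'=\lfloor(\delta_1-\delta_2)p/2\rfloor$ forward steps. Let $\hat\beta$ be the least squares fit on the resulting set. For $\eta'\le(\delta_1-\delta_2)/2$, on the event of Lemma \ref{screen} we have $|T\cup S|\le\delta_1p$ throughout.

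For $a>0$, the probability that at least $j$ nonzero coefficients have size at most $j/(ap)$ is at most $(2eM/a)^j$. Sum over $j$ with $a$ large, and apply Markov's inequality to $\|y\|^2$. We obtain a constant $C$, independent of $\eta'$, such that with probability at least $1-2\eta$,
\[
\|y\|^2\le Cp,\qquad|K|^3\le Cp^2\|(\beta_0)_K\|^2\quad\text{for all }K\subset S .
\]
As long as $\mathcal D(T)>\|w\|^2$, we have $\RSS(T)\le2\mathcal D(T)$. By (\ref{RE}),
\[
\|(\beta_0)_{S\setminus T}\|^2\le\kappa\|(I-\Pi_T)X\beta_0\|^2\le6\kappa\,\mathcal D(T).
\]
Thus $\|w\|^2<\mathcal D(T)\le Cp2^{-j}$ implies $1\le|S\setminus T|\le p\min(\eta',C'2^{-j/3})$. By (\ref{step}), at most $2\kappa|S\setminus T|$ further steps halve $\mathcal D$. So we reach $\mathcal D\le\|w\|^2$ within
\[
2\kappa p\sum_{j\ge0}\min(\eta',C'2^{-j/3})
\]
steps, which is less than $m'$ for small $\eta'$. The final residual sum of squares is then at most $2\|w\|^2$. Hence $\|X(\hat\beta-\beta_0)\|\le3\|w\|$, and (\ref{RE}) gives the stated bound. Replacing $\eta$ by $\eta/4$ completes the proof. \hfill$\square$

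\subsection{Proof of Proposition \ref{gauss}}
For (i), fix $\delta_1\in(\delta_G(\epsilon),\delta)$. With probability tending to one, $\|X\|\le b:=\sqrt{\kappa_0}(2+\delta^{-1/2})$. For each support of size at most $\delta_1p$, take a $t$-net of its unit sphere with at most $(3/t)^{\delta_1p}$ points. If some $\delta_1p$-sparse unit vector $u$ has $\|Xu\|<t$, then some net point $u'$ has $\|Xu'\|\le(1+b)t$. Since $P(\chi_n^2\le an)\le(ea)^{n/2}$, the latter event has probability at most
\[
2^p(3/t)^{\delta_1p}\{\sqrt{e\kappa_0}(1+b)t\}^n .
\]
This tends to zero for a small fixed $t$, because $\delta>\delta_1$. So $X/b$ satisfies (\ref{RE}) with $\kappa=b^2/t^2$, and Proposition \ref{rec} applies.

For (ii), write $y=X^0x$ with $X^0=XD^{-1}$ and $x=D\beta_0$. The matrix $X^0$ has covariance $\Sigma_0/n$ and is independent of $(x,s)$. The pair $(x,s)$ already follows the scale model, with $\bar\epsilon=\epsilon$ and $V=U$. By (\ref{IA}), $d\le\epsilon+C_G'/A$.

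Repeat the proof of Proposition \ref{rec} for $x$, using Lemma \ref{iter} with a small tolerance in place of Proposition \ref{pred}. In the coupling, use the independent pairs $(x_i,s_i)$, in which the estimator is Lipschitz. In the survival and forward selection arguments, condition also on $s$. The density of a nonzero $x_i$ is then $e^{-s_i}f(e^{-s_i}t)$, whose supremum and total variation are at most those of $f$. The remaining steps are unchanged. \hfill$\square$

\subsection{Proof of Proposition \ref{fail}}
All statements below hold with probability tending to one, and the constants do not depend on $\rho$. At least $cp$ blocks have their first coefficient in $[1,2]$ and their second in $[-2,-1]$. Let $u$ equal $(-1,1)$ on these blocks and zero elsewhere. By concavity,
\[
\|\beta_0+u\|_q^q\le\|\beta_0\|_q^q-2(2^q-1)cp .
\]
Also $\|Xu\|^2\le2\|u\|_\Sigma^2\le2(1-\rho)p$.

The odd columns of $X$ form an $n\times(p/2)$ matrix with i.i.d.\ Gaussian entries. Since $\delta<1/2$, its $n$th singular value is bounded below. Hence there is $u'$ with $Xu'=-Xu$ and $\|u'\|^2\le C(1-\rho)p$. By H\"older's inequality, $\|u'\|_q^q\le\{C(1-\rho)\}^{q/2}p$. Subadditivity shows that, for $\rho$ near one, the feasible vector $\beta_0+u+u'$ has a smaller objective than $\beta_0$. \hfill$\square$

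\subsection{Proof of Proposition \ref{noisy}}
Write $\sigma=\sigma_w$. Constants below do not depend on $\sigma$, and $\sigma$ is taken small. As in Section 7.4, Proposition \ref{rec} gives $\tilde\beta$ with $\|\tilde\beta-\beta_0\|^2\le C\sigma^2p$, with probability at least $1-\eta-o(1)$. All further exceptional events have probability $o(1)$.

Let $T_0=\{i:|\tilde\beta_i|>\sqrt\sigma\}$. Since $f$ is bounded, $|T_0\triangle S|\le C\sqrt\sigma\,p$. Take $\lceil\sigma^{1/3}p\rceil$ forward steps from $T_0$, obtaining $T$, and let $\hat\beta$ be the least squares fit on $T$. Then $|T\setminus S|\le2\sigma^{1/3}p$. Since $\epsilon<\delta_1$, the sparse eigenvalue bound applies throughout. By (\ref{step}),
\[
\mathcal D(T)\le Cp\exp(-c\sigma^{-1/6})\le\sigma^3p .
\]
Let $\beta^*$ be the least squares fit on $S$, and put $u=\hat\beta-\beta^*$. Expanding $\RSS(T)$ gives
\[
\|Xu\|^2\le2\|Xu\|\,\|(\Pi_{T\cup S}-\Pi_S)w\|+\sigma^3p .
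\]
A chi-squared tail bound, with a union bound over the possible sets $T\setminus S$, gives
\[
\|(\Pi_{T\cup S}-\Pi_S)w\|^2\le C\sigma^{7/3}\log(1/\sigma)\,p .
\]
Hence $\|u\|_\Sigma^2\le C\sigma^{7/3}\log(1/\sigma)\,p$.

Finally, write $X_S=W\Sigma_{SS}^{1/2}$, where $W$ has i.i.d.\ $N(0,1/n)$ entries. Then $\|\beta^*-\beta_0\|_\Sigma^2=\|(W^TW)^{-1}W^Tw\|^2$. By the Marchenko--Pastur law and the convergence of the extreme singular values, $p^{-1}\mathrm{tr}(W^TW)^{-1}\to\delta\epsilon/(\delta-\epsilon)$. Therefore $p^{-1}\|\beta^*-\beta_0\|_\Sigma^2\to\sigma^2\delta\epsilon/(\delta-\epsilon)$ in probability. The triangle inequality completes the proof. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Berthier, R., A. Montanari and P.-M. Nguyen (2020). State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9.
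\item Celentano, M., A. Montanari and Y. Wei (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.
\item Chandrasekaran, G., R. Meka and K. Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
\item Das, A. and D. Kempe (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975.
\item Donoho, D. L., A. Javanmard and A. Montanari (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory} 59.
\item Donoho, D. L., I. Johnstone and A. Montanari (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory} 59.
\item Donoho, D. L. and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22.
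\item Foster, D., H. Karloff and J. Thaler (2015). Variable selection is hard. \emph{COLT}; arXiv:1412.4832.
\item Guo, D., S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\item H\'ebert-Johnson, \'U., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.
\item Huang, H. (2021). LASSO risk and phase transition under dependence. arXiv:2103.16035.
\item Huang, H., P. Zeng and Q. Yang (2022). Phase transition and higher order analysis of $L_q$ regularization under dependence. arXiv:2211.10541.
\item Joseph, A. and A. R. Barron (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inform. Theory} 60.
\item Kelner, J., F. Koehler, R. Meka and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
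\item Lin, H., V. Mirrokni and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\item Lindner, A., L. Pan and K. Sato (2018). On quasi-infinitely divisible distributions. \emph{Trans. Amer. Math. Soc.} 370.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
\item M\'easson, C., A. Montanari, T. Richardson and R. Urbanke (2009). The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inform. Theory} 55.
\item Palomar, D. P. and S. Verd\'u (2006). Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 52.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.
\item Wu, Y. and S. Verd\'u (2012). Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58.
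\item Zhang, Y., M. J. Wainwright and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\item Zhang, Y., M. J. Wainwright and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.
\item Zheng, L., A. Maleki, H. Weng, X. Wang and T. Long (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Trans. Inform. Theory} 63.
\end{list}
\end{document}
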